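# Extrapolating the Risk of Continual Ridge Regression: A Sharp $T^{3/5}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Su and Yang (2025) computed the limiting prediction risk of continual ridge regression from the joint spectrum of all covariance matrices, which they assumed to commute. This paper asks how much of that risk is determined by short experiments. Consider $T$ linear tasks with a shared coefficient vector and normalized signal and noise. Suppose that the exact risk on one test distribution is known for every subsequence of at most $k$ tasks. In the worst case over designs and dimensions, $k$ of order $T^{3/5}$ is necessary and sufficient to predict the risk after all $T$ tasks within a small constant. Beyond this threshold, the best error is $\exp(-\Theta(k^{5/2}/T^{3/2}))$. In dimension $p\ge (T+1)^3$, the threshold is $\min\{T^{3/5},\,T^{1/2}(\log p)^{1/6}\}$ up to a factor of order $(\log T)^{1/6}$. The $T^{3/5}$ lower bound persists for Gaussian designs in the proportional regime when only the test covariance fails to commute with the others. In that regime, $k=O(\sqrt{T\log T})$ suffices if all covariances commute and the parameters are polynomially bounded. For i.i.d. tasks, the first $k$ points of a risk curve determine it up to time of order $k^{5/3}$, and in high dimensions no further.

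## 1 Introduction

A continual learner visits tasks one at a time, and training on a new task can damage what was learned earlier (McCloskey and Cohen, 1989). Its final performance depends on how the tasks are related. Zhao, Su and Yang (2025) made this dependence exact for continual ridge regression in high dimensions. When the $T$ training covariances and the test covariance commute, the limiting risk is an explicit function of two joint spectral distributions in $T+1$ variables.

This result suggests two improvements. The first is to replace the joint spectrum by something observable. The natural candidate is the risk of short runs: train on a few tasks, evaluate, and extrapolate. How long must these runs be? The second is to remove the commutativity assumption. Does that assumption only simplify the formula, or does it restrict which risks can occur?

We answer both questions through one extremal problem. A *pilot of length $k$* is a run on a subsequence of at most $k$ tasks. We determine how well the exact risks of all such pilots predict the risk of the full sequence. Our contributions are as follows.

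- For arbitrary designs with normalized signal and noise, we prove upper and lower bounds on the minimax prediction error. With no restriction on the dimension, they match up to constants in the exponent and give the threshold $T^{3/5}$. For $p\ge(T+1)^3$, they give the threshold up to a factor of order $(\log T)^{1/6}$.

- We realize the $T^{3/5}$ lower bound with Gaussian data at any fixed ratio of dimension to sample size. The training covariances commute, and the test covariance is a finite-rank perturbation of a multiple of the identity. One version has polynomial condition numbers. Another has larger condition numbers and withstands any change of order, penalties and sample-size ratios in the pilots.

- We show that $O(\sqrt{T\log T})$ tasks suffice in the commuting model with polynomially bounded parameters. Consequently, the formula of Zhao, Su and Yang cannot be extended to a non-commuting test covariance by substituting an effective joint spectrum of polynomial size.

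### 1.1 Related Works

Several analyses express continual learning performance through low-order task similarity. Evron et al. (2022) related two-task forgetting to principal angles. Lin et al. (2023) and Li and Hiratani (2025) obtained formulas for any number of tasks in models where pairwise quantities suffice. The latter also estimated similarity from single-task transfer experiments. In multi-task learning, Standley et al. (2020) predicted the performance of groups from that of pairs. Karpel et al. (2026) and Karpel and Soudry (2026) derived exact risks and optimal tuning laws for isotropic features, and the second paper proposes tuning on short horizons and extrapolating. We study the limits of extrapolation when the covariance structure is unrestricted.

The closest mathematical antecedent is approximate inclusion–exclusion. Linial and Nisan (1990) showed that intersections of about $\sqrt T$ events are necessary and sufficient to approximate the probability of a union of $T$ events; see also Kahn, Linial and Samorodnitsky (1996). This corresponds to commuting projections in our problem. Newman and Rivlin (1976) found the same degree for approximating $x^T$ on an interval. Recently, *Free-Reflection Quantum Signal Processing* (2026, Section 5) gave square-root-degree approximations of ordered products of non-commuting positive contractions. Squaring such an approximation produces cross terms between different products, which pilot risks do not reveal. Our lower bound shows that this loss changes the exponent from $1/2$ to $3/5$.

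Several of our tools are classical. We dilate a positive contraction to a projection as in Halmos (1950). Bounding a polynomial with a high-order zero by harmonic measure is in the spirit of Borwein, Erdélyi and Kós (1999). The effect of a corner on polynomial inequalities goes back to Szegő (1925). Regions with a corner at $1$ also occur as numerical ranges of products of projections (Badea and Seifert, 2016), which Swartworth et al. (2023) used to bound cyclic forgetting.

### 1.2 Organizations and Notations

Section 2 defines the problem. Section 3 states the main theorem and treats Gaussian designs. Section 4 gives consequences for risk curves, and Section 5 concludes. The proofs are in the Appendix.

We write $[T]=\{1,\dots,T\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The transpose $^\top$ never includes complex conjugation. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $k$ and $T$ are integers with $1\le k<T$.

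## 2 Continual Ridge Regression

Task $t$ has a design $X_t\in\mathbb R^{n_t\times p}$ and responses $y_t=X_t\beta+\epsilon_t$. The noise entries are independent of each other and of the designs, with mean zero and variance $\sigma^2\ge0$. Put $\gamma_t=p/n_t$. Training on task $t$ with penalty $\lambda_t>0$ is the update
$$
\hat\beta\ \longmapsto\ \arg\min_b\Big\{\frac1{n_t}\|X_tb-y_t\|^2+\lambda_t\|b-\hat\beta\|^2\Big\}.
$$
For $S\subseteq[T]$, let $\hat\beta_S$ be the result of starting at zero and training on the tasks of $S$ in increasing order. Its risk for a test covariance $\Sigma_0\succeq0$ is
$$
R(S)=\mathbb E\big[(\hat\beta_S-\beta)^\top\Sigma_0(\hat\beta_S-\beta)\,\big|\,X_1,\dots,X_T\big].
$$
We call a problem *normalized* if
$$
\|\Sigma_0\|\le1,\qquad \|\beta\|^2+\sigma^2\max_t\gamma_t/\lambda_t\le1 .
$$
Every problem can be normalized by rescaling $\Sigma_0$ and the responses. The minimax error of pilots of length $k$ is
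$$
\Delta(T,k,p)=\inf_F\ \sup\ \big|F\big((R(S))_{|S|\le k}\big)-R([T])\big| .
$$
Here $F$ is any function, and the supremum is over all normalized problems in dimension $p$, with arbitrary fixed designs.

Define
$$
A_t=\Big(I+\frac{X_t^\top X_t}{\lambda_tn_t}\Big)^{-1},\qquad \nu_t=\frac{\sigma^2}{\lambda_tn_t}.
$$
Let $A_S$ be the product of the $A_t$, $t\in S$, with later tasks on the left. The following is the bias–variance formula of Zhao, Su and Yang in recursive form.

**Lemma 1.** *Let $V_S$ be obtained from $V=0$ by applying $V\mapsto A_tVA_t+\nu_t(A_t-A_t^2)$ for $t\in S$ in increasing order. Then*
$$
R(S)=\beta^\top A_S^\top\Sigma_0A_S\beta+\operatorname{Tr}(\Sigma_0V_S),\qquad 0\preceq V_S\preceq(\max_t\nu_t)I .
$$
*In a normalized problem, $0\le R(S)\le1$.*

The proof is in Appendix B.1.

## 3 Extrapolation of Prediction Risk

Our results use the rate
$$
\varphi(T,k,J)=\min\Big\{\frac{k^2}{T},\ \frac{k^3}{T^{3/2}\min(J,k)^{1/2}}\Big\},\qquad 1\le J\le\infty .
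$$
It is nonincreasing in $J$ and equals $k^{5/2}/T^{3/2}$ for $J\ge k$. For lower bounds we write
$$
\delta_C(x)=\max\big\{e^{-C(1+x)},\ \tfrac12-Cx^{1/3}\big\}.
$$

### 3.1 The Main Theorem

**Theorem 2.**

*(a) There are real weights $w_0,\dots,w_k$, depending only on $T$ and $k$, such that every normalized problem in every dimension satisfies*
$$
\Big|R([T])-\sum_{|S|\le k}w_{|S|}R(S)\Big|\le\exp\big(-c\,k^{5/2}/T^{3/2}\big).
$$

*(b) For $p\ge(T+1)^3$,*
$$
\frac12\,\delta_C\Big(\varphi\Big(T,k,\frac{\log p}{\log T}\Big)\Big)\ \le\ \Delta(T,k,p)\ \le\ \exp\big(-c\,\varphi(T,k,\log p)\big).
$$

The proof is in Appendix B.2. Once $\log p\ge k\log T$, both rates in (b) equal $k^{5/2}/T^{3/2}$. Thus no rule, linear or not, improves the order of the exponent in (a). The lower bound uses two problems that differ only in $\Sigma_0$, so it holds even if the rule also knows the training data and $\beta$.

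Let $k^*(T,p)$ be the least $k\ge1$ with $\Delta(T,k,p)\le1/5$, where $\Delta(T,T,p)=0$.

**Corollary 3.** *For $p\ge(T+1)^3$,*
$$
c\min\Big\{T^{3/5},\ \sqrt T\Big(\frac{\log p}{\log T}\Big)^{1/6}\Big\}\le k^*(T,p)\le C\min\big\{T^{3/5},\ \sqrt T(\log p)^{1/6}\big\}.
$$

Indeed, $\varphi(T,k,J)$ is small when $k$ is at most a small multiple of $\min\{T^{3/5},\sqrt TJ^{1/6}\}$, and large when $k$ is at least a large multiple of it.

The exponent comes from an angle. Keeping each task independently with probability $z$ gives the expected risk
$$
g(z)=\sum_{S\subseteq[T]}z^{|S|}(1-z)^{T-|S|}R(S). \tag{1}
$$
Pilots reveal the Taylor coefficients of $g$ at $0$ up to order $k$, and the target is $g(1)$. We prove that $g$ is bounded, independently of the dimension, on a complex region with half-angle $\pi/3$ at $0$. Conversely, we construct problems whose risks differ by damped oscillations $\operatorname{Re}\zeta^{|S|}$, where $\zeta$ ranges over a region with half-angle $\pi/6$ at $1$. The exterior angle at that corner is $5\pi/3$. Polynomials of degree $k$ resolve it at scale $k^{-5/3}$, whereas $\zeta^T$ varies at scale $1/T$.

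### 3.2 Examples

In this subsection the designs are independent and $X_t$ has i.i.d. $N(0,\Sigma_t)$ rows. In the *proportional regime*, $T$ is fixed, $p\to\infty$, and each $p/n_t$ has a positive finite limit.

#### 3.2.1 Commuting Covariance Matrices

We use one fact from the main theorem of Zhao, Su and Yang. Suppose that $\Sigma_0,\dots,\Sigma_T$ commute, with spectra bounded above and away from zero. Suppose also that $\|\beta\|$ has a positive limit and that the joint spectral distribution and its $\beta$-weighted version converge. Then the risk has a deterministic almost sure limit in the proportional regime. The limit is the same for all designs $Z_t\Sigma_t^{1/2}$ whose $Z_t$ have i.i.d. standardized entries with a finite sixteenth moment. We call this setting the *commuting model*.

**Theorem 4.** *Let $\sqrt T\le k<T$. There are real weights $w'_0,\dots,w'_k$, depending only on $T$ and $k$, with the following property. For Gaussian designs with commuting $\Sigma_0,\dots,\Sigma_T$ and $\|\Sigma_0\|\le1$,*
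$$
\Big|\mathbb ER([T])-\sum_{|S|\le k}w'_{|S|}\,\mathbb ER(S)\Big|\le\Lambda\,e^{-ck^2/T},
$$
*where*
$$
\Lambda=\|\beta\|^2+\sum_{t=1}^T\frac{\gamma_t}{\lambda_t}\big(2\|\beta\|^2\|\Sigma_t\|+\sigma^2\big).
$$

The proof is in Appendix B.3. By bounded convergence, the inequality passes to the limiting risks of the commuting model, with $\limsup\Lambda$ in place of $\Lambda$. If $\Lambda$ is polynomial in $T$, pilots of length $O(\sqrt{T\log T})$ give vanishing error.

#### 3.2.2 One Non-commuting Covariance Matrix

**Theorem 5.** *Fix $\gamma,\lambda,r>0$ and $\sigma\ge0$. Consider Gaussian designs with $p/n_t\to\gamma$ and $\lambda_t=\lambda$. For each of (a) and (b) below, there are diagonal $\Sigma_1,\dots,\Sigma_T$, a vector $\beta$ of norm $r$, and two test covariances $\Sigma_0^\pm\preceq I$ with the following properties. All spectra are bounded above and away from zero uniformly in $p$, and $\Sigma_0^\pm-\frac12I$ has bounded rank. The corresponding risks satisfy, in probability,*
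$$
\lim_{p\to\infty}\big(R^+([T])-R^-([T])\big)\ \ge\ r^2\,\delta_C\big(k^{5/2}/T^{3/2}\big). \tag{2}
$$

*(a) For every $|S|\le k$, $R^+(S)-R^-(S)\to0$ in probability. All eigenvalues lie in $[C_0^{-1}T^{-2},C_0T^2]$, where $C_0$ depends only on $\gamma$ and $\lambda$.*

*(b) The difference of the two risks tends to zero in probability for every run on at most $k$ distinct tasks. The run may use any order, any fixed positive penalties, and any positive finite limits of $p/n_t$.*

The proof is in Appendix B.4. For $k=o(T^{3/5})$, the gap in (2) is at least $(\frac12-o(1))r^2$. Comparing Theorems 4 and 5 shows that commutativity restricts the possible risks.

**Corollary 6.** *Fix $\gamma,\lambda,r>0$ and $\sigma\ge0$. For all large $T$, some problem from Theorem 5(a) has limiting risks $(\lim R(S))_{S\subseteq[T]}$ that are not those of any commuting model with the same $\gamma,\lambda,r,\sigma$ and with covariance norms at most $\exp(cT^{1/5})$.*

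## 4 Risk Curves

Suppose that the designs $X_1,X_2,\dots$ are i.i.d. and the penalty is constant. For example, each task may draw a covariance matrix from a fixed distribution and then draw Gaussian data. The risk curve is $\rho(t)=\mathbb ER([t])$.

**Corollary 7.** *For normalized problems with i.i.d. designs and a constant penalty,*
$$
\Big|\rho(T)-\sum_{j=0}^k\binom Tjw_j\,\rho(j)\Big|\le\exp\big(-c\,k^{5/2}/T^{3/2}\big).
$$
*Conversely, fix the parameters of Theorem 5. There are distributions of Gaussian tasks, indexed by $p$, and two test covariances of norm at most one for which $\rho^+(t)-\rho^-(t)\to0$ for all $t\le k$, while*
$$
\lim_{p\to\infty}\big(\rho^+(T)-\rho^-(T)\big)\ge r^2\delta_C\big(k^{5/2}/T^{3/2}\big).
$$

Thus $\rho(0),\dots,\rho(k)$ determine $\rho(T)$ with vanishing error when $T=o(k^{5/3})$. They can leave a constant uncertainty when $T$ is a large multiple of $k^{5/3}$. Corollaries 6 and 7 are proved in Appendix B.5.

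**Remark 8.** The average risk, backward transfer and forward transfer of Zhao, Su and Yang are averages of risks, or of differences of two risks. Each risk belongs to an initial segment or to a single task. Suppose that the problem is normalized with each $\Sigma_t$ as test covariance, and that each pilot is evaluated on every task. Applying Theorem 2(a) to the initial segments determines all three metrics within $2\exp(-ck^{5/2}/T^{3/2})$.

## 5 Conclusions

With unrestricted dimension, pilots of length $\Theta(T^{3/5})$ are necessary and sufficient to predict the normalized risk of continual ridge regression. The commuting model with polynomial parameters needs only $O(\sqrt{T\log T})$. A finite-rank change in the test covariance is enough to separate the two.

The lower bounds are worst-case statements about a separate test distribution. We do not prove them for the three metrics of Remark 8, or for pilots that deliberately repeat a task. By Corollary 3, the full exponent $3/5$ requires $\log p\ge cT^{3/5}$, which is automatic when $p\to\infty$ first. The upper bounds assume exact risks and make no claim of stability under measurement error. The factor $(\log T)^{1/6}$ in Corollary 3 remains open.

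## Appendix A. Technical Results for Main Proofs

### A.1 Contraction in a Sector

We use the coordinate
$$
\xi=\frac{z}{3/2-z},\qquad z=\frac32\cdot\frac{\xi}{1+\xi}.
$$
Let $D_\alpha$ be the closure in the $z$-plane of $\{|\arg\xi|\le\alpha\}$. The point $z=1$ corresponds to $\xi=2$. The set $D_{\pi/2}$ is the disc with diameter $[0,3/2]$, so it lies in $\{|1-z|\le1\}$.

**Lemma 9.** *Let $0\preceq A\preceq I$, $\nu\ge0$ and $z\in D_{\pi/3}$. For every complex matrix $Y$,*
$$
\big\|(1-z)Y+z\big(AYA+\nu(A-A^2)\big)\big\|\le\max\{\|Y\|,\nu\}.
$$

*Proof.* We first check that
$$
|1-z|^2+|z(1-z)|\le1. \tag{3}
$$
Since $1-z=(1-\xi/2)/(1+\xi)$, this is equivalent to
$$
\tfrac32|\xi|\,|1-\xi/2|\le3\operatorname{Re}\xi+\tfrac34|\xi|^2,
$$
which follows from $\operatorname{Re}\xi\ge|\xi|/2$. Now put
$$
P=\begin{pmatrix}A&(A-A^2)^{1/2}\\(A-A^2)^{1/2}&I-A\end{pmatrix},\qquad Q=I-P,\qquad \hat Y=Y\oplus\nu I .
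$$
The matrix $P$ is an orthogonal projection. With $W=P+(1-z)Q$, the matrix in the lemma is the upper left block of
$$
(1-z)\hat Y+zP\hat YP=W\hat YW+z(1-z)\,Q\hat YQ .
$$
By (3), every unit vector $x$ satisfies $\|Wx\|^2+|z(1-z)|\,\|Qx\|^2\le1$, and the same holds with $W^*$. The Cauchy–Schwarz inequality therefore bounds the norm of the right side by $\|\hat Y\|$. ∎

### A.2 Extrapolation of Bounded Polynomials

**Lemma 10.** *Let $1\le J\le\infty$. There are real weights $w_0,\dots,w_k$, depending only on $T,k,J$, with the following property. Suppose that $g(z)=\sum_{j=0}^Tb_jz^j(1-z)^{T-j}$, with real $b_j$, satisfies*

1. *$|g(z)|\le e^{2T|z|}$ on $\mathbb C$;*
2. *$|g|\le1$ on $D_{\pi/3}$;*
3. *$|g|\le e^J$ on $D_{\pi/2}$.*

*Then $|b_T-\sum_{j\le k}w_jb_j|\le\exp(-c\,\varphi(T,k,J))$.*

*Proof.* Suppose first that $g$ is divisible by $z^{k+1}$. We bound $g(1)=b_T$.

Condition 1 gives $|g|\le e^k$ on $|z|=k/(2T)$. The Schwarz lemma then gives $|g|\le e^{-k}$ for $|z|\le k/(2e^2T)$. Since $|z|\le\frac32|\xi|$ when $\operatorname{Re}\xi\ge0$, we obtain
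$$
|g|\le e^{-k}\quad\text{if }\operatorname{Re}\xi\ge0\text{ and }|\xi|\le y:=\frac{k}{3e^2T}. \tag{4}
$$

The map $\xi\mapsto\xi^{3/2}$ takes the sector $|\arg\xi|<\pi/3$ onto the right half-plane. Suppose that $|g|\le e^{-b}$ on the part of the closed sector where $|\xi|\le y'$, with $b\ge0$ and $y'\le2$. Condition 2 and the two-constants theorem (Appendix C) give
$$
\log|g(1)|\le-\frac{2b}{\pi}\arctan\big((y'/2)^{3/2}\big)\le-\frac b2\,(y'/2)^{3/2}. \tag{5}
$$
Taking $(b,y')=(k,y)$ yields $\log|g(1)|\le-ck^{5/2}/T^{3/2}$. This settles the case $J\ge k$.

Now let $J<k$ and put $y_1=ky/(8\pi J)$. Take $\xi$ in the closed sector with $|\xi|\ge y$. In the right half-plane, the harmonic measure of $[-iy,iy]$ seen from $\xi$ is
$$
\frac1\pi\int_{-y}^{y}\frac{\operatorname{Re}\xi}{|\xi-is|^2}\,ds\ \ge\ \frac{y}{4\pi|\xi|}.
$$
By (4) and condition 3, at such a point,
$$
\log|g|\le J-\frac{ky}{4\pi|\xi|}=J-\frac{2Jy_1}{|\xi|}. \tag{6}
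$$
Together, (4) and (6) give $|g|\le e^{-J}$ on the part of the sector where $|\xi|\le y_1$.

- If $y_1\le2$, then (5) with $(b,y')=(J,y_1)$ gives $\log|g(1)|\le-ck^3/(T^{3/2}J^{1/2})$.
- If $y_1>2$, then (6) at $\xi=2$ gives $\log|g(1)|\le-Jy_1/2=-ck^2/T$.

In all cases, $|g(1)|\le\varepsilon:=\exp(-c\varphi(T,k,J))$.

Conditions 1–3 define the unit ball of a norm on the real polynomials of degree at most $T$. On the multiples of $z^{k+1}$, evaluation at $1$ has norm at most $\varepsilon$. Extend it by the Hahn–Banach theorem to a functional $\ell$ of norm at most $\varepsilon$. The functional $g\mapsto g(1)-\ell(g)$ vanishes on $z^j(1-z)^{T-j}$ for $j>k$. Its values for $j\le k$ are the required weights. ∎

### A.3 Polynomial Approximation at a Corner

Let
$$
\mathcal P=\{(\mu,\zeta)\in[\tfrac13,1]\times\mathbb C:\ |\zeta-\mu^2|\le\mu(1-\mu)\}.
$$
For an integer $J\ge1$ and a complex polynomial $f$, define
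$$
\ell_{\mu,\zeta}(f)=\sum_{j=0}^J\frac{f^{(j)}(\mu^2)}{j!}(\zeta-\mu^2)^j,\qquad \|f\|_J=\max_{\mathcal P}|\ell_{\mu,\zeta}(f)| .
$$
Taking $\zeta=\mu^2$ shows that this norm dominates the maximum of $|f|$ on $[1/9,1]$. Write $f_t(\zeta)=\zeta^t$. The binomial theorem gives $\|f_t\|_J\le1$. If $J\ge t$, then $\ell_{\mu,\zeta}(f_t)=\zeta^t$.

**Lemma 11.** *There are at most $2T+3$ points $(\mu_i,\zeta_i)\in\mathcal P$ and nonzero complex numbers $\omega_i$, with $\sum_i|\omega_i|=1$, such that*
$$
\sum_i\omega_i\ell_{\mu_i,\zeta_i}(f_t)=0\quad(0\le t\le k),\qquad \sum_i\omega_i\ell_{\mu_i,\zeta_i}(f_T)=E\ge\delta_C(\varphi(T,k,J)).
$$

*Proof.* Let $E=\|f_T-q\|_J$, where $q$ is a best approximation of degree at most $k$. Then $E\le1$ and $\|q\|_J\le2$.

On the span of $f_0,\dots,f_k,f_T$, the Hahn–Banach theorem gives a functional of norm one that annihilates $f_0,\dots,f_k$ and takes the value $E$ at $f_T$. The dual unit ball is the convex hull of the compact set $\{e^{i\theta}\ell_{\mu,\zeta}\}$, in real dimension $2k+4$. Carathéodory's theorem gives a representation with at most $2k+5\le2T+3$ terms. It remains to bound $E$. Put $L=\min(J,k)$ and $\varphi=\varphi(T,k,J)$.

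**Step 1: Growth of $q$ near $1$.** We claim that, for an absolute constant $C_1$ and $|\zeta-1|\le x\le1/10$,
$$
|q(\zeta)|\le3e^{C_1G(x)},\qquad G(x)=\min\{kx^{1/2},\ k^{6/5}L^{-1/5}x^{3/5}\}. \tag{7}
$$
We have $|q|\le2$ on $[1/2,1]$. The Bernstein–Walsh inequality and Lemma 14(a) give
$$
|q(\zeta)|\le2e^{5k\sqrt x}. \tag{8}
$$
In particular, $|q|\le2e^L$ on the disc of radius $x_0=(L/(5k))^2$ about $1$.

Put $h=x_0/20$, and let $K=K_{\pi/6,h}$ be the lens of Appendix C. For $\zeta\in K$, take $\mu=(1+2\operatorname{Re}\zeta)/3$. By Lemma 14(b), $(\mu,\zeta)\in\mathcal P$. Since $1-\mu\le2h/3$, we have $1-\mu^2\le x_0/2$ and $|\zeta-\mu^2|\le h$. Cauchy's estimates on the disc of radius $x_0/2$ about $\mu^2$ give
$$
|q(\zeta)-\ell_{\mu,\zeta}(q)|\le2e^L\sum_{j>J}10^{-j}\le1 .
$$
Hence $|q|\le3$ on $K$.

By scale invariance, the Green function $\Gamma$ of $K$ is at least an absolute constant $c_0>0$ on the circle $|\zeta-1|=2h$. The maximum principle between $K$ and this circle gives
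$$
\log|q|\le\log3+(L/c_0)\,\Gamma .
$$
For $x\le h/5$, Lemma 14(a) bounds the last term by a constant times $L(x/h)^{3/5}$, hence by $Ck^{6/5}L^{-1/5}x^{3/5}$. For $x>h/5$, we have $k\sqrt x\le Ck^{6/5}L^{-1/5}x^{3/5}$. Together with (8), these bounds prove (7).

**Step 2: The bound for small $\varphi$.** Suppose that $\varphi<1$. Then $\varphi=k^3/(T^{3/2}L^{1/2})$. Take
$$
x=\frac{L^{1/3}}{10k^2}=\frac{\varphi^{-2/3}}{10T},\qquad \zeta_*=1-\varphi^{1/3}x .
$$
We have $x\le1/10$ and $G(x)\le1$. By (7) and the Schwarz lemma, $|q(\zeta_*)-q(1)|\le6e^{C_1}\varphi^{1/3}$. Also $\zeta_*^T\le\exp(-\varphi^{-1/3}/10)\le10\varphi^{1/3}$. Comparing $f_T-q$ at $1$ and at $\zeta_*$ gives $E\ge\frac12-C\varphi^{1/3}$. This inequality is trivial when $\varphi\ge1$.

**Step 3: The exponential bound.** Take $x=C_2(1+\varphi)/T$ with $C_2\ge8$. Then
$$
\frac{G(2x)}{Tx}\le2\min\Big\{\Big(\frac{k^2/T}{Tx}\Big)^{1/2},\ \Big(\frac{k^3T^{-3/2}L^{-1/2}}{Tx}\Big)^{2/5}\Big\}\le2C_2^{-2/5}.
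$$
Choose $C_2$ so that $C_1G(2x)\le Tx/4$, and put $f=f_T-q$.

Suppose that $2x\le1/10$. By (7),
$$
|f(1+x)|\ge e^{Tx/2}-3e^{Tx/4}\ge1,\qquad |f|\le4e^{2Tx}\ \text{ on }|\zeta-1|\le2x .
$$
On $[1-2x,1]$ we have $|f|\le E$. Apply the two-constants theorem in the disc slit along this segment. By scale invariance, the harmonic measure of the slit seen from $1+x$ is an absolute constant $\theta\in(0,1)$. Hence $1\le E^\theta(4e^{2Tx})^{1-\theta}$, and $E\ge e^{-C(1+\varphi)}$.

If $2x>1/10$, then $T\le C(1+\varphi)$. Chebyshev's bound on $[1/2,1]$ gives $E\ge2\cdot8^{-T}$, and the same conclusion follows. ∎

### A.4 Building Blocks for One Task

**Lemma 12.** *Let $(\mu,\zeta)\in\mathcal P$, $0<\vartheta<1$ and $0<\eta\le\vartheta(1-\vartheta)/3$. Put $a=\operatorname{diag}(1-\eta,\eta)$. There are an orthonormal basis $v,v'$ of $\mathbb R^2$, a real $\tau$, and a complex $u$ with $|u|\le1$, such that*
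$$
av=\vartheta\mu\,v+\tau v',\qquad u\tau^2=\vartheta^2(\zeta-\mu^2).
$$
*In particular, $U=vv^\top+u\,v'v'^\top$ satisfies $\|U\|\le1$, $v^\top Uv=1$ and $(av)^\top U(av)=\vartheta^2\zeta$.*

*Proof.* The number $b=\vartheta\mu$ lies in $(\eta,1-\eta)$, so some unit vector $v$ has $v^\top av=b$. Then
$$
\tau^2=\|av\|^2-b^2=b(1-b)-\eta(1-\eta)>0 .
$$
Since $b(1-\vartheta)\ge\eta$,
$$
\vartheta^2|\zeta-\mu^2|\le b(\vartheta-b)=b(1-b)-b(1-\vartheta)\le\tau^2 .
$$
Thus the second equation defines $u$ with $|u|\le1$. ∎

The next block depends affinely on $\zeta$ for every penalty at once.

**Lemma 13.** *Let $m\ge3$, $s_0=1/m$, and $s_j=m^j$ for $1\le j\le m$. For each $(\mu,\zeta)\in\mathcal P$, there are a diagonal matrix $D$ with entries in $\{s_0,\dots,s_m\}$, a real vector $v$, and a complex symmetric matrix $U$, such that*
$$
1\le\|v\|^2\le1+4/m,\qquad\|U\|\le1,\qquad v^\top Uv=1 .
$$
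*Moreover, for every $\kappa>0$, writing $a=\kappa(\kappa I+D)^{-1}$ and $a_j=\kappa/(\kappa+s_j)$,*
$$
(av)^\top U(av)=\zeta a_0^2+(1-\zeta)\,\frac1m\sum_{j=1}^ma_0a_j . \tag{9}
$$

*Proof.* Write $\zeta=\mu^2+u\mu(1-\mu)$ with $|u|\le1$. Put $x=(\sqrt\mu,\sqrt{1-\mu})^\top$ and $B=xx^\top+u(I-xx^\top)$, with indices $0,1$. Then $\|B\|\le1$. The four numbers $W_{ij}=x_iB_{ij}x_j$ sum to one, $W_{00}=\zeta$, and $|W_{11}|\le1$.

Let $\psi=m^{-1/2}(1,\dots,1)^\top\in\mathbb R^m$, and let $N$ be the average of the cyclic shift on $\mathbb R^m$ and its transpose. Start with
$$
D=\operatorname{diag}(s_0,\dots,s_m),\qquad v=\begin{pmatrix}x_0\\x_1\psi\end{pmatrix},\qquad U=\begin{pmatrix}B_{00}&B_{01}\psi^\top\\B_{01}\psi&B_{11}N\end{pmatrix}.
$$
The matrix $U$ acts as $B$ on the span of the first coordinate and $\psi$, and as $B_{11}N$ on the orthogonal complement. Hence $\|U\|\le1$. We have
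$$
(av)^\top U(av)=\zeta a_0^2+\frac{2W_{01}}m\sum_{j=1}^ma_0a_j+\frac{W_{11}}m\Big(a_1a_m+\sum_{j=2}^ma_{j-1}a_j\Big).
$$
The identity $(s_j-s_i)a_ia_j=\kappa(a_i-a_j)$ implies, for $j\ge2$,
$$
a_0a_j-a_{j-1}a_j=\theta_j(a_0a_{j-1}-a_{j-1}a_j),\qquad\theta_j=\frac{s_{j-1}-s_0}{s_j-s_0}\le\frac1m .
$$
To reach (9), we must therefore add
$$
\frac{W_{11}}m\Big(a_0a_1-a_1a_m+\sum_{j=2}^m\theta_j(a_0a_{j-1}-a_{j-1}a_j)\Big).
$$
This is a sum of terms $w\,a_ia_j$ whose coefficients do not depend on $\kappa$ and have total modulus at most $4/m$. For each nonzero term, append a direct summand with diagonal matrix $\operatorname{diag}(s_i,s_j)$, vector $\sqrt{|w|/2}\,(1,1)^\top$, and symmetric matrix $\frac w{|w|}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This adds $w\,a_ia_j$ to the quadratic form and $|w|$ to $\|v\|^2$, and it keeps $\|U\|\le1$. Letting $\kappa\to\infty$ in (9) gives $v^\top Uv=1$. ∎

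## Appendix B. Main Proofs

### B.1 Proof of Lemma 1

Training on task $t$ maps the error $e=\hat\beta-\beta$ to
$$
A_te+(\lambda_tn_t)^{-1}A_tX_t^\top\epsilon_t .
$$
Given the designs, the second term is centered, independent of $e$, and has covariance $\nu_t(A_t-A_t^2)$. This proves the formula. With $\nu=\max_t\nu_t$, the bound on $V_S$ follows inductively from $\nu A_t^2+\nu(A_t-A_t^2)\preceq\nu I$. Finally, $p\nu=\sigma^2\max_t\gamma_t/\lambda_t$, so $R(S)\le1$ in a normalized problem. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Upper Bounds

We verify the conditions of Lemma 10 for the polynomial (1). Since $0\le R(S)\le1$,
$$
|g(z)|\le(|z|+|1-z|)^T\le e^{2T|z|}.
$$

By Lemma 1, $g(z)=\beta^\top Y(z)\beta+\operatorname{Tr}(\Sigma_0V(z))$. Here $Y(z)$ is obtained from $\Sigma_0$ by applying
$$
Y\mapsto(1-z)Y+zA_tYA_t,\qquad t=T,\dots,1,
$$
and $V(z)$ is obtained from $0$ by applying
$$
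V\mapsto(1-z)V+z\big(A_tVA_t+\nu_t(A_t-A_t^2)\big),\qquad t=1,\dots,T.
$$
For $z\in D_{\pi/3}$, Lemma 9 gives $\|Y(z)\|\le1$ and $\|V(z)\|\le\nu=\max_t\nu_t$. Hence $|g(z)|\le\|\beta\|^2+p\nu\le1$. Lemma 10 with $J=\infty$ proves (a).

For the Frobenius inner product, $Y\mapsto A_tYA_t$ is self-adjoint with spectrum in $[0,1]$. If $|1-z|\le1$, then $|1-z+zx|\le1$ for $x\in[0,1]$, so $Y\mapsto(1-z)Y+zA_tYA_t$ is a Frobenius contraction. Since $|z|\le2$ and $\|A_t-A_t^2\|_F\le\sqrt p/4$, we get $\|Y(z)\|_F\le\sqrt p$ and $\|V(z)\|_F\le T\nu\sqrt p/2$. For $p\ge T$, it follows that
$$
|g(z)|\le\sqrt p\,\|\beta\|^2+Tp\nu/2\le p .
$$
Lemma 10 with $J=\log p$ proves the upper bound in (b).

#### B.2.2 Lower Bound

Put $J=\lfloor\log p/\log(T+1)\rfloor-2$. Then $J\ge1$ and $J\ge\log p/(8\log T)$, so
$$
\varphi(T,k,J)\le3\,\varphi(T,k,\log p/\log T).
$$
Take $(\mu_i,\zeta_i)$, $\omega_i$ and $E$ from Lemma 11. Fix $\vartheta\in(0,1)$, and take $a,v_i,v_i',\tau_i,u_i$ from Lemma 12 with $\eta=\vartheta(1-\vartheta)/3$.

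For each $i$, take a copy of $(\mathbb R^2)^{\otimes T}$. For $W\subseteq[T]$, let $e_{i,W}$ be the tensor with $v_i'$ in the positions of $W$ and $v_i$ elsewhere. Let $\mathcal H$ be the span of the orthonormal vectors $e_{i,W}$ with $|W|\le J$ in the direct sum of these copies. Then
$$
\dim\mathcal H\le(2T+3)(T+1)^J\le(T+1)^{J+2}\le p .
$$

Let $A_t$ be the compression to $\mathcal H$ of the operator that applies $a$ to the $t$-th tensor factor. Define a unit vector $\beta$ and a real symmetric contraction $M$ by
$$
\beta=\sum_i|\omega_i|^{1/2}e_{i,\emptyset},\qquad Me_{i,W}=\operatorname{Re}\Big(\frac{\omega_i}{|\omega_i|}u_i^{|W|}\Big)e_{i,W}.
$$
Embed $\mathcal H$ in $\mathbb R^p$, extending $A_t$ by the identity and $\beta,M$ by zero. Since $0\prec A_t\preceq I$, it arises from $n_t=p$, $\lambda_t=1$ and $X_t=(p(A_t^{-1}-I))^{1/2}$. With $\sigma=0$ and $\Sigma_0^\pm=(I\pm M)/2$, we have two normalized problems.

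Before task $t$ is applied, the $t$-th tensor factor is still $v_i$. Applying the task either keeps $W$ or adds $t$ to it, and the compression deletes the terms with $|W|>J$. Thus
$$
A_S\beta=\sum_i|\omega_i|^{1/2}\sum_{W\subseteq S,\ |W|\le J}(\vartheta\mu_i)^{|S|-|W|}\tau_i^{|W|}e_{i,W}.
$$
For $s=|S|$, Lemmas 1 and 12 give
$$
R^+(S)-R^-(S)=\operatorname{Re}\sum_i\omega_i\sum_{j\le\min(J,s)}\binom sj(\vartheta\mu_i)^{2(s-j)}(u_i\tau_i^2)^j=\vartheta^{2s}\operatorname{Re}\sum_i\omega_i\ell_{\mu_i,\zeta_i}(f_s).
$$
This is zero for $s\le k$ and equals $\vartheta^{2T}E$ for $s=T$. Every rule therefore errs by at least $\vartheta^{2T}E/2$ on one of the two problems. Letting $\vartheta\to1$ completes the proof. ∎

### B.3 Proof of Theorem 4

By rotational invariance of the standard Gaussian distribution, we may assume that all covariances are diagonal. Let $K_t$ be the matrix with entries $\mathbb E[(A_t)_{ij}^2]$. The law of $X_t$ is invariant under changing the sign of a column. Hence, for $Y=\operatorname{diag}(y)$,
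$$
\mathbb E[A_tYA_t]=\operatorname{diag}(K_ty).
$$
For real $y$, we have $y^\top K_ty=\mathbb E\|A_t^{1/2}YA_t^{1/2}\|_F^2\in[0,\|y\|^2]$. Thus $0\preceq K_t\preceq I$.

Fix $z$ with $|1-z|\le1$. Let $h_{T+1}$ be the diagonal of $\Sigma_0$, and put $h_t=((1-z)I+zK_t)h_{t+1}$. Then $\|h_t\|\le\sqrt p$, and so $\|h_t\|_1\le p$. Let $d_t\in[0,1/4]^p$ be the diagonal of $\mathbb E(A_t-A_t^2)$. Lemma 1 and independence give
$$
\mathbb Eg(z)=\sum_{i=1}^p\beta_i^2(h_1)_i+z\sum_{t=1}^T\nu_t\,d_t^\top h_{t+1}.
$$
The second term has modulus at most $\sigma^2\sum_t\gamma_t/\lambda_t$.

By Lemma 15(a), $K_t$ is the sum of the diagonal matrix $(\mathbb EA_t)^2$, whose entries lie in $[0,1]$, and a matrix with entries in $[0,\|\Sigma_t\|/(\lambda_tn_t)]$. Therefore
$$
\|h_t\|_\infty\le\|h_{t+1}\|_\infty+2\|\Sigma_t\|\gamma_t/\lambda_t .
$$
It follows that $|\mathbb Eg(z)|\le\Lambda$. Lemma 1 also gives $0\le\mathbb ER(S)\le\Lambda$. Thus $\mathbb Eg/\Lambda$ satisfies the conditions of Lemma 10 with $J=1$; the case $\Lambda=0$ is trivial. For $k\ge\sqrt T$, we have $\varphi(T,k,1)=k^2/T$. ∎

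### B.4 Proof of Theorem 5

#### B.4.1 Construction and Limiting Risk

Apply Lemma 11 with $J=T$. Then $\sum_i\omega_iq(\zeta_i)=0$ for every polynomial $q$ of degree at most $k$, and
$$
\sum_i\omega_i\zeta_i^T=E\ge\delta_C(\varphi),\qquad \varphi=k^{5/2}/T^{3/2}.
$$
Put $\vartheta=1-T^{-2}$. We have $\vartheta^{2T+1}\ge\max\{e^{-2},1-3/T\}$ and $\varphi^{1/3}\ge T^{-1/2}$. After enlarging $C$, it therefore suffices to obtain a gap of $r^2\vartheta^{2T+1}E$.

For each $i$ we will choose a diagonal matrix $D_i$, a real vector $v_i$, and a complex symmetric contraction $U_i$ with $v_i^\top U_iv_i=1$. We will also choose $s_0>0$. Given these, put $Z=\sum_i|\omega_i|\|v_i\|^{2T}$ and
$$
\Sigma_t=\Big(\bigoplus_iI^{\otimes(t-1)}\otimes D_i\otimes I^{\otimes(T-t)}\Big)\oplus s_0I_{p-d},
$$
$$
\beta=\frac r{\sqrt Z}\Big(\bigoplus_i|\omega_i|^{1/2}v_i^{\otimes T}\Big)\oplus0,\qquad M=\Big(\bigoplus_i\operatorname{Re}\frac{\omega_i}{|\omega_i|}U_i^{\otimes T}\Big)\oplus0 .
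$$
Here $d$ is the dimension of the first summand, and the real part is taken entrywise. The matrix $M$ is a real symmetric contraction. Set $\Sigma_0^\pm=(I\pm\vartheta M)/2$. These matrices have eigenvalues in $[T^{-2}/2,1]$.

Consider a run on distinct tasks $S$, in any order and with any fixed tuning. Define $A_S$ and $V_S$ using that order. Let $\kappa_t$ and $\bar A_t=\kappa_t(\kappa_tI+\Sigma_t)^{-1}$ be given by Lemma 15(b), and let $\bar A_S$ be the product of these diagonal matrices. By Lemma 1,
$$
R^+(S)-R^-(S)=\vartheta\,(A_S\beta)^\top M(A_S\beta)+\vartheta\operatorname{Tr}(MV_S).
$$
The trace has modulus at most $d\max_t\nu_t\to0$.

Let $\Pi$ project onto the first $d$ coordinates. Telescope $A_S-\bar A_S$, placing barred factors on the left. These are contractions that commute with $\Pi$, so
$$
\|\Pi(A_S-\bar A_S)\beta\|\le\sum_{t\in S}\|\Pi(A_t-\bar A_t)x_t\|,
$$
where $x_t$ is independent of $A_t$ and $\|x_t\|\le r$. By Lemma 15, the expectation of each term is at most
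$$
r\sqrt{d\,\|\Sigma_t\|/(\lambda_tn_t)}+r\,\|\mathbb EA_t-\bar A_t\|\longrightarrow0 .
$$
Write $a_{i,t}=\kappa_t(\kappa_tI+D_i)^{-1}$. Since $M=\Pi M\Pi$, we conclude that
$$
R^+(S)-R^-(S)\longrightarrow\frac{\vartheta r^2}Z\operatorname{Re}\sum_i\omega_i\prod_{t\in S}(a_{i,t}v_i)^\top U_i(a_{i,t}v_i)\quad\text{in }L^1. \tag{10}
$$
This argument needs only $d=o(p)$ and bounded spectra.

#### B.4.2 Fixed Tuning

Take
$$
\eta=\frac{\vartheta(1-\vartheta)}{3+\gamma},\quad\kappa=\frac\lambda{1-\gamma\eta},\quad s_0=\frac{\kappa\eta}{1-\eta},\quad s_1=\frac{\kappa(1-\eta)}\eta,\quad D_i=\operatorname{diag}(s_0,s_1).
$$
Then $\kappa$ solves (11) below, so $a_{i,t}=\operatorname{diag}(1-\eta,\eta)$. Take $v_i,U_i$ from Lemma 12. We have $Z=1$, and the limit in (10) is
$$
r^2\vartheta^{2|S|+1}\operatorname{Re}\sum_i\omega_i\zeta_i^{|S|}.
$$
It vanishes for $|S|\le k$ and equals $r^2\vartheta^{2T+1}E$ for $S=[T]$. The numbers $s_0$ and $s_1$ have orders $T^{-2}$ and $T^2$, with constants depending only on $\gamma$ and $\lambda$. This proves (a).

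#### B.4.3 Arbitrary Tuning

Take $D_i,v_i,U_i$ from Lemma 13, with $s_0=1/m$. By (9), each factor in (10) is an affine function of $\zeta_i$ whose coefficients do not depend on $i$. The product is a polynomial of degree at most $|S|$. Thus (10) vanishes for $|S|\le k$, whatever the tuning.

For the full run with parameters $\gamma,\lambda$, let $m\to\infty$. Then $Z\to1$ and $\kappa\to\lambda$. In (9), $a_0\to1$ and $\max_{j\ge1}a_j\to0$. The right side of (10) tends to $\vartheta r^2E$, which exceeds $r^2\vartheta^{2T+1}E$. A sufficiently large fixed $m$ proves (b). ∎

### B.5 Proofs of Corollaries 6 and 7

**Corollary 6.** In Theorem 5(a), the sum $R^+(S)+R^-(S)$ is the risk for $\Sigma_0=I$. It converges by the result of Zhao, Su and Yang quoted in Section 3.2.1. The difference converges by (10), so both problems have limiting risks.

Take $k=\lfloor\varepsilon T^{3/5}\rfloor$, with an absolute constant $\varepsilon$ so small that the gap in (2) is at least $r^2/4$. The weights of Theorem 4 give the same prediction for both problems. They therefore err by at least $r^2/8$ on one of them.

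For a commuting model with covariance norms at most $B\ge1$, rescaling $\Sigma_0$ in Theorem 4 bounds the error by $O(TB^2)\exp(-c\varepsilon^2T^{1/5})$. This tends to zero when $B\le\exp(c'T^{1/5})$ for a sufficiently small absolute constant $c'$. ∎

**Corollary 7.** Since $\mathbb ER(S)=\rho(|S|)$, the upper bound follows by taking expectations in Theorem 2(a).

For the converse, use the construction of Appendix B.4.2 with $N=\lfloor\frac12\log_2p\rfloor$ tensor factors instead of $T$. This gives $N$ covariance matrices, and $d\le(2T+3)\sqrt p=o(p)$. Let each task choose one of them uniformly and independently.

Given that the first $T$ choices are distinct, symmetry reduces to the choices $1,\dots,T$. Each unused factor contributes $v_i^\top U_iv_i=1$, so the limits in (10) are unchanged. A repeated choice has probability at most $T^2/N\to0$, and the risks are bounded by Lemma 1. ∎

## Appendix C. Auxiliary Lemmas

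We use three classical facts. The first two can be found in Ransford (1995, Chapters 4 and 5).

- **Two-constants theorem.** Let $f$ be bounded and analytic on a simply connected proper subdomain of $\mathbb C$, and continuous up to the boundary. Suppose that $|f|\le M_1$ on a boundary set of harmonic measure $\theta$ seen from $z$, and $|f|\le M_2$ on the rest. Then $|f(z)|\le M_1^\theta M_2^{1-\theta}$.
- **Bernstein–Walsh inequality.** Let $\Gamma$ be the Green function, with pole at infinity, of the complement of a compact convex set $K$ with more than one point. Set $\Gamma=0$ on $K$. Every polynomial $q$ of degree at most $k$ satisfies $|q|\le e^{k\Gamma}\max_K|q|$.
- **Chebyshev's bound.** A monic polynomial of degree $T$ has maximum modulus at least $2(h/4)^T$ on a real interval of length $h$.

For $0<h\le1$ and $\alpha\in\{0,\pi/6\}$, let $K_{\alpha,h}$ be the closure of
$$
\Big\{\zeta:\ \Big|\arg\frac{1-\zeta}{\zeta-1+h}\Big|\le\alpha\Big\}.
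$$
For $\alpha=0$ this is $[1-h,1]$. For $\alpha=\pi/6$ it is a convex lens bounded by two circular arcs of radius $h$ joining $1-h$ and $1$.

**Lemma 14.**

*(a) Let $b=1/2$ for $\alpha=0$ and $b=3/5$ for $\alpha=\pi/6$. The Green function of $K_{\alpha,h}$ satisfies $\Gamma(\zeta)\le3(x/h)^b$ for $|\zeta-1|\le x\le h/5$.*

*(b) If $\zeta\in K_{\pi/6,h}$ and $\mu=(1+2\operatorname{Re}\zeta)/3$, then $(\mu,\zeta)\in\mathcal P$.*

*Proof.* (a) The map $w=(\zeta-1)/(\zeta-1+h)$ takes the complement of $K_{\alpha,h}$ in the Riemann sphere onto $\{|\arg w|<\pi-\alpha\}$ and sends $\infty$ to $1$. Since $b=\pi/(2\pi-2\alpha)$,
$$
\Gamma(\zeta)=\log\Big|\frac{1+w^b}{1-w^b}\Big| .
$$
In the stated range, $|w|\le5x/(4h)\le1/4$, so $|w|^b\le1/2$. The claim follows from $\log\frac{1+y}{1-y}\le(2\log3)\,y$ for $0\le y\le1/2$.

(b) By convexity, $K_{\pi/6,h}\subseteq K_{\pi/6,1}$. Write $\zeta=1-x+iy$. Then $0\le x\le1$ and $(x-\frac12)^2+(|y|+\frac{\sqrt3}2)^2\le1$, so $\sqrt3|y|\le x(1-x)$. With $\mu=1-2x/3\in[1/3,1]$,
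$$
\mu^2(1-\mu)^2-(1-x-\mu^2)^2=\mu^3-(1-x)^2=\frac{x^2}3\Big(1-\frac{8x}9\Big)\ge y^2 .
$$
This is the required inequality. ∎

**Lemma 15.** *Let $X\in\mathbb R^{n\times p}$ have i.i.d. $N(0,\Sigma)$ rows, with $\Sigma$ diagonal, and let $A=(I+X^\top X/(\lambda n))^{-1}$.*

*(a) The matrix $\mathbb EA$ is diagonal, and $\operatorname{Var}(u^\top Av)\le\|\Sigma\|/(\lambda n)$ for real unit vectors $u,v$.*

*(b) Suppose that $p/n\to\gamma\in(0,\infty)$, that $\lambda>0$ is fixed, and that $\|\Sigma\|$ is bounded. Suppose also that all but $d=o(p)$ diagonal entries of $\Sigma$ equal a fixed $s_0>0$. Then $\|\mathbb EA-\kappa(\kappa I+\Sigma)^{-1}\|\to0$, where $\kappa$ is the positive solution of*
$$
\kappa=\lambda+\frac{\gamma\kappa s_0}{\kappa+s_0}. \tag{11}
$$

*Proof.* (a) Changing the sign of a column of $X$ shows that the off-diagonal entries of $A$ have mean zero. Differentiation gives
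$$
\nabla_X(u^\top Av)=-\frac1{\lambda n}\big(XAvu^\top A+XAuv^\top A\big).
$$
Since $\|XAv\|^2=\lambda n\,v^\top(A-A^2)v\le\lambda n/4$, the gradient has Frobenius norm at most $(\lambda n)^{-1/2}$. The Gaussian Poincaré inequality gives the variance bound.

(b) Write $X=Z\Sigma^{1/2}$. Let $z_i$ be the $i$-th column of $Z$, and let $X_{-i}$ be $X$ without its $i$-th column. The Schur complement formula gives
$$
A_{ii}=\big(1+\Sigma_{ii}\,n^{-1}z_i^\top Q_iz_i\big)^{-1},\qquad Q_i=\big(\lambda I+n^{-1}X_{-i}X_{-i}^\top\big)^{-1}.
$$
Given $Q_i$, the variable $n^{-1}z_i^\top Q_iz_i$ has mean $n^{-1}\operatorname{Tr}Q_i$ and variance at most $2/(\lambda^2n)$.

Put $Q=(\lambda I+s_0ZZ^\top/n)^{-1}$. The matrix $Q_i-Q$ has rank at most $d+1$ and norm at most $1/\lambda$. By the Marčenko–Pastur theorem (1967), $n^{-1}\operatorname{Tr}Q\to1/\kappa$ in probability, and hence in $L^1$. Thus $n^{-1}z_i^\top Q_iz_i\to1/\kappa$ in $L^1$, uniformly in $i$. The function $x\mapsto(1+\Sigma_{ii}x)^{-1}$ is $\|\Sigma\|$-Lipschitz on $[0,\infty)$, and $\mathbb EA$ is diagonal, so the claim follows. ∎

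## References

C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *Journal of Approximation Theory*, 205, 2016.

P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79, 1999.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? In *COLT*, 2022.

*Free-Reflection Quantum Signal Processing*. arXiv:2612.21570, 2026.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2, 1950.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, and I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.

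G. Karpel and D. Soudry. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.

Z. Li and N. Hiratani. Optimal task order for continual learning of multiple tasks. In *ICML*, 2025.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. In *ICML*, 2023.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

V. A. Marčenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1, 1967.

M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: the sequential learning problem. *Psychology of Learning and Motivation*, 24, 1989.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14, 1976.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

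T. Standley, A. Zamir, D. Chen, L. Guibas, J. Malik, and S. Savarese. Which tasks should be learned together in multi-task learning? In *ICML*, 2020.

W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. In *NeurIPS*, 2023.

G. Szegő. Über einen Satz von A. Markoff. *Mathematische Zeitschrift*, 23, 1925.

Y. Zhao, W. Su, and Y. Yang. High-dimensional asymptotics of generalization performance in continual ridge regression. arXiv:2508.15494, 2025.
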